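# A Simple 2-Approximation Algorithm for Convex Recoloring of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A coloring of a tree is *convex* when each color occupies a connected set of vertices. The *minimum convex recoloring problem* asks to make a given coloring convex by changing the colors of a set of vertices of least total weight, where weights are non-negative. Bar-Yehuda, Feldman and Rawitz proved that on $n$-vertex trees this NP-hard problem can be approximated within a factor of $2+\varepsilon$ in $O(n^2+n(1/\varepsilon)^2 4^{1/\varepsilon})$ time.

We give a short, self-contained proof of a stronger statement: a factor of $2$ can be achieved in $O(n\cdot n_c)$ time, where $n_c\le n$ is the number of colors in the input. The idea is to require every color that is used to appear at a weighted centroid of its original vertices. This requirement at most doubles the optimum, and it turns convexity into a condition on single edges.

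## 1 Introduction

**Problem statement and motivation.** Let $T=(V,E)$ be a tree on $n$ vertices. A *coloring* $C:V\to\mathcal C$ divides $V$ into the *classes* $C^{-1}(c)$, and it is *convex* if every non-empty class is connected. An instance of the *minimum convex recoloring problem* consists of $T$, a coloring $C$, and non-negative vertex weights $w$. The *cost* of another coloring $C'$, also known as its *recoloring distance*, is

$$\mathrm{cost}(C')=\sum_{v\,:\,C'(v)\ne C(v)} w(v).$$

We seek a convex $C'$ of least cost, and we write $\mathrm{OPT}$ for this cost.

The problem comes from phylogenetics, where vertices are species and colors are the states of a trait. If each state arose only once in the course of evolution, the coloring is convex. Thus $\mathrm{OPT}$ measures how much of the data must be treated as exceptional in order to accept a proposed evolutionary tree.

**Previous Results.** Moran and Snir [10] introduced the problem and proved that it is NP-hard already on paths. With $n_c$ denoting the number of input colors, they obtained ratio $2$ on paths in $O(n\cdot n_c)$ time, and ratio $3$ on trees in $O(n^2\cdot n_c)$ time [9].

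Bar-Yehuda, Feldman and Rawitz [3] lowered the ratio on trees to $2+\varepsilon$, with running time $O(n^2+n(1/\varepsilon)^2 4^{1/\varepsilon})$. Their algorithm applies the local ratio technique to eliminate four types of configurations. It then solves the remaining instance exactly, by a dynamic program that is indexed by sets of colors and enumerates partitions of the colors at each vertex.

Later, Kammer and Tholey [6] obtained ratio $2+\varepsilon$ on graphs of bounded treewidth, and Lima and Wakabayashi [7] obtained ratio $3/2$ on paths in which no color occurs more than twice. A recent account of the literature can be found in [8]. We know of no earlier polynomial time $2$-approximation for all trees.

**Our Results.** We prove the following theorem. As usual, adding or comparing two weights counts as one step.

**Theorem 1.** *Given a tree on $n$ vertices with non-negative weights and a coloring that uses $n_c$ colors, a convex recoloring of cost at most $2\cdot\mathrm{OPT}$ can be computed in $O(n\cdot n_c)$ time.*

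Since $n_c\le n$, this implies the main theorem of [3], including its time bound, for all $\varepsilon>0$ at once. It also extends the guarantee of [9] for paths to all trees. (The exact fixed-parameter algorithm in [3] is a separate result, which we neither use nor reprove.)

The proof rests on one observation. For each color, fix a centroid of the weight that originally carries this color. A convex recoloring that does not put the color on its centroid already pays for half of that weight, so abandoning the color altogether at most doubles the payment. Once every surviving color is tied to a known vertex, a dynamic program has no need to remember which colors were used elsewhere. As a result, the local ratio phase, the sets of colors, and their partitions are all unnecessary.

The tools we combine are old. Centroids go back to Jordan [5], and Goldman [4] gave a linear time algorithm for the weighted case. Merging a class into a neighboring one is the operation behind the *expanding* recolorings of Moran and Snir [9, 10]. Our dynamic program is of a standard kind: see Bárány, Edmonds and Wolsey [2] on packing subtrees, and especially Apollonio et al. [1] on partitioning a tree into subtrees around prescribed centers. Our variant differs from the latter problem in that centers may coincide or go unused. The contribution of this paper is the reduction of convex recoloring to such a problem (Lemma 2). All steps are proved below.

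**Overview.** Section 2 defines anchored recolorings and shows that one of them costs at most $2\cdot\mathrm{OPT}$. Section 3 finds a cheapest anchored recoloring. Section 4 assembles the algorithm and proves Theorem 1.

## 2 Preliminaries

We root $T$ at an arbitrary vertex $s$, and write $T(v)$ for the subtree formed by $v$ and its descendants. Subtrees are identified with their vertex sets.

Let $K$ be a class of a convex coloring, with $\emptyset\ne K\ne V$. To *merge* $K$ is to pick an edge leaving $K$ and give all of $K$ the color at the other end of that edge. The result is convex and uses one color fewer.

We may assume that $\mathcal C$ consists only of the $n_c$ input colors. Indeed, all vertices in a class of any other color are already paid for, so such a class can be merged (or, if it is all of $V$, given an input color) without raising the cost.

### 2.1 Centroids

For a color $c$ and a set $U\subseteq V$, let $w_c(U)$ be the total weight of the vertices $u\in U$ with $C(u)=c$. A vertex $m$ is a *centroid* of $c$ if every component $U$ of $T\setminus m$ satisfies $w_c(U)\le w_c(V)/2$.

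**Lemma 1.** *Every color has a centroid, and one can be found in $O(n)$ time.*

*Proof.* Compute $w_c(T(v))$ for all $v$, from the leaves up. Let $m$ be a deepest vertex with $w_c(T(m))\ge w_c(V)/2$; it exists because the root satisfies this inequality. By the choice of $m$, both $V\setminus T(m)$ and the subtree of each child of $m$ have $w_c$-weight at most $w_c(V)/2$. ■

From now on we fix one centroid $m_c$ for every color $c$. The input color of $m_c$ need not be $c$, and different colors may have the same centroid.

### 2.2 Form of a Near-Optimal Solution

**Definition 1.** *A recoloring $C'$ is* anchored *if it is convex and $C'(m_c)=c$ for every color $c$ that it uses.*

**Lemma 2.** *Some anchored recoloring costs at most $2\cdot\mathrm{OPT}$.*

*Proof.* Start with an optimal convex recoloring, and denote its classes by $K^*_c$. As long as some color $c$ has a non-empty class that misses $m_c$, merge this class. Every merge eliminates a color, so the process ends with an anchored recoloring $C'$. Denote its classes by $K'_c$. We claim that every color $c$ satisfies

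$$w_c(V\setminus K'_c)\;\le\;2\,w_c(V\setminus K^*_c). \tag{1}$$

If $m_c\in K^*_c$, then the class of $c$ is never merged and can only grow. Hence $K^*_c\subseteq K'_c$, and (1) follows.

If $m_c\notin K^*_c$, then by convexity $K^*_c$ is empty or lies in a single component of $T\setminus m_c$. Hence $w_c(K^*_c)\le w_c(V)/2$. The right side of (1) is therefore at least $w_c(V)$, while the left side is at most $w_c(V)$.

Summing (1) over all colors gives $\mathrm{cost}(C')\le 2\cdot\mathrm{OPT}$. ■

## 3 Dynamic Programming Algorithm

This section shows how to find a cheapest anchored recoloring. The first step is to express Definition 1 as a condition on single edges. Deleting an edge $uv$ splits $T$ into two components, which we call the *side* of $u$ and the *side* of $v$.

**Definition 2.** *Suppose that the endpoints $u$ and $v$ of an edge receive colors $c$ and $d$, respectively. The edge is* legal *if $c=d$, or if $m_c$ is on the side of $u$ and $m_d$ is on the side of $v$.*

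**Lemma 3.** *A recoloring is anchored if and only if it makes every edge legal.*

*Proof.* Take an anchored recoloring and an edge $uv$ whose endpoints have different colors. The class of $u$ is connected and avoids $v$, so it lies on the side of $u$. It also contains the centroid of its color. The same holds with $u$ and $v$ exchanged, so the edge is legal.

Conversely, suppose that every edge is legal. Let $u\neq m_c$ be a vertex that receives color $c$, and let $v$ be the next vertex on the path from $u$ to $m_c$. Since $m_c$ is not on the side of $u$, legality forces $v$ to receive $c$ as well. Continuing in this way, the whole path from $u$ to $m_c$ receives $c$. Thus the class of $c$, if non-empty, is connected and contains $m_c$. ■

For a vertex $v$ and a color $c$, consider the colorings of $T(v)$ that give $v$ color $c$ and make all edges of $T(v)$ legal. (Sides are always taken in the whole tree $T$.) The constant coloring is one of them. Let $R(v,c)$ be the least weight of recolored vertices of $T(v)$ among these colorings, and put

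$$B(v)=\min\{R(v,d) : m_d\in T(v)\}, \tag{2}$$

where $\min\emptyset=\infty$.

Suppose that $v$ receives color $c$, and let $u$ be a child of $v$. Definition 2 tells us exactly which colors $u$ may receive. If $m_c\in T(u)$, the only choice is $c$. Otherwise, the choices are $c$ and every color $d$ with $m_d\in T(u)$. No edge joins the subtrees of two different children, so these subtrees can be colored independently. Therefore

$$R(v,c)=w(v)\cdot[\,c\ne C(v)\,]\;+\sum_{u\text{ child of }v}
\begin{cases}
R(u,c) & \text{if } m_c\in T(u),\\[2pt]
\min\{R(u,c),\,B(u)\} & \text{otherwise,}
\end{cases} \tag{3}$$

where the bracket equals $1$ if its condition holds and $0$ otherwise. At a leaf the sum is empty.

**Lemma 4.** *Given the centroids, an anchored recoloring of minimum cost can be computed in $O(n\cdot n_c)$ time.*

*Proof.* By Lemma 3, the minimum cost is $\min_c R(s,c)$. For every color $c$, mark the vertices on the path from $m_c$ to $s$. This takes $O(n)$ time per color, and afterwards the condition $m_c\in T(u)$ can be tested in constant time.

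Now evaluate (3) and (2) from the leaves up. A vertex with $r$ children requires $O((r+1)\,n_c)$ steps, for a total of $O(n\cdot n_c)$. To obtain the recoloring itself, record which choice attains each minimum, give $s$ a color that minimizes $R(s,c)$, and follow the recorded choices down the tree. ■

## 4 2-approximation Algorithm

The complete algorithm is as follows.

---

**Algorithm 1: Anchor**$(T,C,w)$

1. For every color $c$, find a centroid $m_c$.
2. From the leaves up, compute all values $R(v,c)$ and $B(v)$ by (3) and (2).
3. Trace back and return a recoloring that attains $\min_c R(s,c)$.

---

*Proof of Theorem 1.* Line 1 takes $O(n\cdot n_c)$ time by Lemma 1, and so do Lines 2 and 3 by Lemma 4. The output is a cheapest anchored recoloring. It is convex by definition, and by Lemma 2 it costs at most $2\cdot\mathrm{OPT}$. ■

The theorem also covers the partially colored inputs considered in [3], in which coloring an uncolored vertex is free. It suffices to give each uncolored vertex weight $0$ and an arbitrary color.

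Finally, the factor $2$ is tight for this algorithm. For $t\ge1$, take a path $v_1v_2v_3v_4$ with colors $b,a,b,a$ and weights $2t+1,\ t+1,\ 2t+1,\ t$. Giving $v_2$ color $b$ shows that $\mathrm{OPT}\le t+1$. The only centroid of $a$ is $v_2$. An anchored recoloring that uses $a$ keeps it on $v_2$, and so must recolor $v_1$ or $v_3$. One that does not use $a$ recolors both $v_2$ and $v_4$. In either case the cost is at least $2t+1$, and $(2t+1)/(t+1)$ tends to $2$ as $t$ grows.
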